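# Collective Circular Motion With Second-Order Rotational Dynamics: A Short Proof of Global Circling and of Local Synchronization and Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract—**Jain and Ghose proposed steering laws that drive unit-speed agents, coupled by a connected undirected circulant graph, to individual circles or to a common circle with synchronized or balanced headings. This paper treats the four cases with one short argument. Averaging the steering equation over one revolution replaces LaSalle's principle and the analysis of invariant sets. For a nonzero prescribed angular velocity, every solution approaches the prescribed circular motion and the critical set of the phase potential. Depending on the sign of the gain, the synchronized arrangements, or the balanced arrangements that maximize the potential, form a locally asymptotically stable set. The original theorems place no condition on the initial state. Read globally, their conclusions about the headings are false, and we exhibit open sets of initial states on which they fail.

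**Index Terms—**Synchronization, balancing, circular formation, circulant graph, averaging.

## I. Introduction

Vehicles that monitor a region are often required to circle it with coordinated headings. The two basic arrangements are synchronization, in which the headings agree, and balancing, in which the velocities sum to zero.

Sepulchre, Paley and Leonard [1], [2] designed such motions from phase potentials for agents whose turning rate is the input. Second-order rotational dynamics were studied in [3]. For second-order agents on a circulant graph, Jain and Ghose [4, Theorems 1–4] treat synchronization and balancing, both on individual circles and on a common circle. Their proofs use four composite potentials, LaSalle's principle, differentiation along invariant sets, and two spectral lemmas. Later work on related models still uses these lemmas [5] or the invariance argument [6].

The statements in [4] need one qualification. They assert convergence without restricting the initial state, whereas the proofs conclude with convergence to a critical set and asymptotic stability of the desired formation. The unrestricted assertion is false, even for almost all initial states. We therefore prove the conclusion reached in those proofs, for every graph and every gain allowed in [4, Theorems 1–4].

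The contribution is a shorter route to that conclusion. Once the angular velocities settle, the phase coupling is nearly constant over a revolution, while the centering term is nearly a sinusoid. A constant cannot cancel a sinusoid, so both must tend to zero. This argument uses only calculus and does not involve the graph.

Several ingredients are borrowed. The energy is that of [4], up to normalization, and the eigenvalue bound for the phase potential is the one used in [2], [4]. Integration over a time window is familiar from persistency-of-excitation arguments [7]. Local attraction uses a classical fact about critical values [8], whose short proof is included.

Section II states the problem. Sections III and IV contain the whole proof of the main result, Theorem 2, followed by the counterexamples. Sections V and VI are supplements on the centers of the individual circles and on symmetric patterns. Section VII concludes.

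## II. System Description and Problem Statement

### A. Agent Model and Notations

Consider $N\ge2$ agents with positions $r_k\in\mathbb C$, headings $\boldsymbol\theta\in\mathbb T^N$, and dynamics

$$\dot r_k=x_k:=e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad \dot\omega_k=u_k. \tag{1}$$

Bold letters denote vectors of length $N$, and $\mathbf 1=(1,\dots,1)^T$. We write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$ and $\partial_k=\partial/\partial\theta_k$. The headings are *synchronized* if they are all equal, and *balanced* if $p_\theta=\frac1N\sum_kx_k$ vanishes. The desired angular velocity is $\Omega\ne0$, the desired radius is $\rho=1/|\Omega|$, and the desired center is $c_d$.

### B. Communication Topology

The agents communicate over a connected undirected graph with edge set $\mathcal E$ and Laplacian $\mathcal L$. The graph is *circulant* if $\mathcal L$ commutes with the cyclic shift of coordinates. The phase potentials are

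$$W_m(\boldsymbol\theta)=\sum_{\{j,k\}\in\mathcal E}\bigl(1-\cos m(\theta_j-\theta_k)\bigr),\qquad m\geq 1.$$

In particular, $W_1=\frac12\boldsymbol x^*\mathcal L\boldsymbol x$.

### C. Control Laws

For individual circles, the law of [4, Theorems 1 and 2] is

$$u_k=-|K|(\omega_k-\Omega)+K\,\partial_kW_1. \tag{2}$$

For a common circle, with $\kappa,\Omega>0$, the law of [4, Theorems 3 and 4] is

$$u_k=-\kappa\rho(\omega_k-\Omega)+\Omega^2\bigl(\kappa\langle r_k-c_d,x_k\rangle+K\,\partial_kW_1\bigr). \tag{3}$$

A gain $K>0$ is meant to balance the headings, and $K<0$ to synchronize them.

Introduce the errors in angular velocity and in the center of rotation,

$$v_k=\omega_k-\Omega,\qquad z_k=r_k-c_d+ix_k/\Omega .$$

Since $\langle ix_k,x_k\rangle=0$, both closed loops take the form

$$\dot z_k=-\frac{v_kx_k}{\Omega},\qquad \dot\theta_k=\Omega+v_k,\qquad \dot v_k=-\gamma v_k+\beta\langle z_k,x_k\rangle-\partial_kF. \tag{4}$$

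Here $(\gamma,\beta,F)$ equals $(|K|,\,0,\,-KW_1)$ for (2), where $c_d$ is arbitrary, and $(\kappa\rho,\,\kappa\Omega^2,\,-\Omega^2KW_1)$ for (3).

Our standing assumptions on (4) are the following:

- $\gamma>0$ and $\Omega\neq0$;
- either $\beta=0$, or both $\beta$ and $\Omega$ are positive;
- $F:\mathbb T^N\to\mathbb R$ is smooth and *rotation invariant*, that is, $F(\boldsymbol\theta+s\mathbf 1)=F(\boldsymbol\theta)$ for all $s$.

For a nonempty compact rotation-invariant set $\mathcal M\subset\mathbb T^N$, put

$$D=\operatorname{dist}(\boldsymbol\theta,\mathcal M)+\|\boldsymbol v\|+\beta\|\boldsymbol z\|.$$

The formation $\mathcal M$ is *(locally) asymptotically stable* if, for every $\eta>0$, each solution with $D(0)$ small enough satisfies $D(t)<\eta$ for all $t\ge 0$ and $D(t)\to0$.

## III. Achieving Circular Motion

**Theorem 1.** *Every solution of (4) exists for all $t\ge0$ and satisfies*

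$$\boldsymbol v\to0,\qquad \nabla F(\boldsymbol\theta)\to0,\qquad \beta\boldsymbol z\to0 .$$

*Proof.* Rotation invariance gives $\sum_k\partial_kF=0$, so $\dot F=\sum_kv_k\partial_kF$. By (4),

$$E=\tfrac12\|\boldsymbol v\|^2+\tfrac12\beta\Omega\|\boldsymbol z\|^2+F\qquad\text{satisfies}\qquad \dot E=-\gamma\|\boldsymbol v\|^2. \tag{5}$$

As $F$ is bounded, so are $\boldsymbol v$, $\beta\boldsymbol z$, and hence the right-hand sides of (4). The solution is therefore global. The function $\|\boldsymbol v\|^2$ is Lipschitz, and it is integrable by (5), so $\boldsymbol v\to0$ (Barbalat's lemma).

Let $\tau=2\pi/|\Omega|$. As $t\to\infty$, uniformly for $0\le s\le\tau$, the first two equations of (4) give

$$\boldsymbol z(t+s)=\boldsymbol z(t)+o(1),\qquad \boldsymbol\theta(t+s)=\boldsymbol\theta(t)+\Omega s\mathbf 1+o(1).$$

Since $\beta\boldsymbol z$ is bounded and $\nabla F$ is Lipschitz and rotation invariant, the third equation becomes

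$$\dot v_k(t+s)=-\partial_kF(\boldsymbol\theta(t))+\beta\operatorname{Re}\bigl(\bar z_k(t)x_k(t)e^{i\Omega s}\bigr)+o(1). \tag{6}$$

Average (6) over $s\in[0,\tau]$, first with weight $1$ and then with weight $e^{-i\Omega s}$. Both averages of the left side tend to zero, by integration by parts and $v_k\to0$. Up to $o(1)$, the averages of the right side are $-\partial_kF(\boldsymbol\theta(t))$ and $\frac12\beta\bar z_k(t)x_k(t)$. Both therefore tend to zero, and $|x_k|=1$. ∎

**Remark 1.** The two averages of (6) replace all the invariant-set calculations of [4], and they need no formula for $\nabla W_1$. They also control both real components of $z_k$. The proof of [4, Theorem 3] infers $z_k=0$ from a single real equation, which fixes only one component.

## IV. Achieving Synchronized and Balanced Formations

### A. Minima of the Potential

To pass from convergence to the critical set to attraction by a minimum, one must exclude critical values that accumulate at the minimum. This step is not addressed in [4]. It follows from the algebraic form of Sard's theorem (compare [8, Corollary 2.8]), for which we give the standard proof.

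**Lemma 1.** *A trigonometric polynomial $F$ on $\mathbb T^N$ has finitely many critical values.*

*Proof.* View $F$ as an element of $R=\mathbb C[x_1^{\pm1},\dots,x_N^{\pm1}]$. The derivatives $\partial F/\partial x_k$ vanish at every critical point. It suffices to show that the ideal $J$ they generate contains $Q(F)$ for some nonzero polynomial $Q$.

If not, some prime ideal $\mathfrak p\supseteq J$ avoids the multiplicative set $\{Q(F):Q\ne0\}$. Then $F$ is transcendental over $\mathbb C$ in the fraction field of $R/\mathfrak p$. In characteristic zero, $d/dF$ extends from $\mathbb C(F)$ to a derivation $\delta$ of this field. The chain rule gives $1=\delta F=\sum_k(\partial F/\partial x_k)\,\delta x_k=0$, a contradiction. ∎

**Corollary 1.** *Let $F$ in (4) be a trigonometric polynomial. Suppose that $F$ is constant on a nonempty compact rotation-invariant set $\mathcal M$, and strictly larger at all other points of a neighborhood of $\mathcal M$. Then $\mathcal M$ is asymptotically stable.*

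*Proof.* Normalize $F=0$ on $\mathcal M$. Take an arbitrarily small open set $\mathcal U\supseteq\mathcal M$ with $F>0$ on $\overline{\mathcal U}\setminus\mathcal M$. By Lemma 1, every small $\varepsilon>0$ lies below all positive critical values, and below $F$ on $\partial\mathcal U$.

If $D(0)$ is small, then $\boldsymbol\theta(0)\in\mathcal U$ and $E(0)<\varepsilon$. Since $F\le E\le E(0)$, the headings stay in $\mathcal U$, and so $\|\boldsymbol v\|^2+\beta\Omega\|\boldsymbol z\|^2<2\varepsilon$. This proves stability. By Theorem 1, every limit point of $\boldsymbol\theta(t)$ is a critical point in $\overline{\mathcal U}$ with $F<\varepsilon$, so it lies in $\mathcal M$. Hence $D(t)\to0$. ∎

### B. Main Result

**Theorem 2.** *Let the graph be connected, undirected and circulant, and let $K\ne0$. Consider (1) under law (2) with $\Omega\ne0$, or under law (3) with $\kappa,\Omega>0$.*

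*(a) From every initial state, $\nabla W_1\to0$ and $\omega_k\to\Omega$, so every turning radius tends to $\rho$. Under (3), also $r_k-(c_d-i\rho x_k)\to0$, so the agents approach anticlockwise motion on the circle of center $c_d$ and radius $\rho$.*

*(b) If $K<0$, the synchronized formation is locally asymptotically stable.*

*(c) If $K>0$, every global maximizer of $W_1$ is balanced, and the set of these maximizers is locally asymptotically stable.*

*Proof.* Part (a) is Theorem 1. Corollary 1 applies to the set of global minimizers of $F$, so it remains to identify that set. Recall that $F$ is a positive multiple of $-KW_1$.

If $K<0$, the minimizers are the zeros of $W_1$. By connectedness, these are the synchronized arrangements.

If $K>0$, they are the maximizers of $W_1$. Let $\lambda>0$ be the largest eigenvalue of $\mathcal L$. Then $W_1\le N\lambda/2$, with equality exactly when $\mathcal L\boldsymbol x=\lambda\boldsymbol x$. The cyclic shift preserves this complex eigenspace, so it has an eigenvector there. The entries of an eigenvector of the shift have equal moduli, and hence the bound is attained on $\mathbb T^N$. Every maximizer therefore satisfies $\lambda\mathbf 1^T\boldsymbol x=\mathbf 1^T\mathcal L\boldsymbol x=0$. ∎

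**Remark 2.** Parts (a) and (b) hold on every connected undirected graph, since the circulant structure was used only in (c).

### C. Failure of Global Synchronization and Balancing

Neither (b) nor (c) extends in general to almost all initial states. Both examples below apply to (2) and to (3).

*Example 1 ($K<0$).* Take the ring with six vertices, which is the graph simulated in [4]. The arrangement $\theta_k=k\pi/3$ is critical for $W_1$. The Hessian there is $\mathcal L/2$, which is positive definite on $\mathbf 1^\perp$. By Corollary 1, the rotations of this arrangement attract an open set of initial states, although they are not synchronized. These ring states are well known for first-order models [9], [10].

*Example 2 ($K>0$).* Take the complement of the ring with $N=80$ vertices, a connected circulant graph. Let $\Delta_k\in(-\pi,\pi]$ represent $\theta_{k+1}-\theta_k$, with cyclic indices. After adding a constant, $F=a\Phi$ with $a>0$ and

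$$\Phi=\tfrac12N^2-W_1=\tfrac12N^2|p_\theta|^2+\sum_k(1-\cos\Delta_k).$$

Where $\Phi<1$, all $|\Delta_k|<\pi/2$, so the sum $\sum_k\Delta_k\in2\pi\mathbb Z$ is locally constant. By (5), the states with $E<a$ and $\sum_k\Delta_k=0$ form an open, forward invariant set.

This set is nonempty. Take $\boldsymbol v=\boldsymbol z=0$ and $\theta_k=\frac{\pi}{20}\min(k,80-k)$, a shape suggested by Euler's figure-eight elastica. Each fortieth root of unity occurs twice among the $x_k$, so $p_\theta=0$. Moreover $\sum_k\Delta_k=0$ and

$$\Phi=80\bigl(1-\cos\tfrac\pi{20}\bigr)\le\pi^2/10<1.$$

For a solution in this set, every limit point of $\boldsymbol\theta(t)$ is critical and has $\Phi<1$ and $\sum_k\Delta_k=0$. Suppose that such a point is balanced. The gradient of $|p_\theta|^2$ vanishes there, so $\sin\Delta_k=\sin\Delta_{k-1}$ for every $k$. The $\Delta_k$ are then equal, hence zero, which gives $|p_\theta|=1$, a contradiction. Thus $\liminf_{t\to\infty}|p_\theta|>0$ for an open set of initial states.

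## V. Motion on Individual Circles

In [4], motion on individual circles is concluded from $\omega_k\to\Omega$. That limit alone would allow the centers to drift. The following supplement shows that they converge.

**Theorem 3.** *If $\beta=0$, then $\boldsymbol z(t)$ converges along every solution of (4). In particular, under (2) each agent approaches a fixed circle of radius $\rho$.*

*Proof.* Let $H(t)$ be the Hessian of $F$ at $\boldsymbol\theta(t)$. Rotation invariance gives $H\mathbf 1=0$ and $\dot H=O(\|\boldsymbol v\|)$. Hence $\ddot{\boldsymbol v}=-\gamma\dot{\boldsymbol v}-H\boldsymbol v$, and

$$\frac d{dt}\Bigl(\boldsymbol v^T\dot{\boldsymbol v}+\tfrac\gamma2\|\boldsymbol v\|^2\Bigr)=\|\dot{\boldsymbol v}\|^2-\boldsymbol v^TH\boldsymbol v .$$

By Theorem 1 and (5), $\boldsymbol v$ and $\dot{\boldsymbol v}$ tend to zero and $\|\boldsymbol v\|^2$ is integrable. It follows that $g=\|\boldsymbol v\|^2+\|\dot{\boldsymbol v}\|^2$ is integrable.

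Since $H$ is real symmetric, $B=(H-(\Omega^2+i\gamma\Omega)I)^{-1}$ exists and has norm at most $1/(\gamma|\Omega|)$. Also $\dot B=-B\dot HB=O(\|\boldsymbol v\|)$. The vector $\boldsymbol q=B(\dot{\boldsymbol v}+(\gamma-i\Omega)\boldsymbol v)$ tends to zero and satisfies $\dot{\boldsymbol q}+i\Omega\boldsymbol q=-\boldsymbol v+O(g)$. Therefore

$$\frac d{dt}(\Omega z_k-q_kx_k)=O(g),$$

and $z_k$ converges. ∎

**Remark 3.** For analytic potentials, convergence of damped gradient systems is known through the Łojasiewicz inequality [11]. The proof above does not use that inequality.

## VI. Symmetric Patterns on the Common Circle

Let $M\ge2$ divide $N$. An *$(M,N)$-pattern* places $N/M$ headings at each vertex of a regular $M$-gon. The law of [4, Theorem 5] is (3) with $W_1$ replaced by $\sum_{m=1}^MK_mW_m$, where

$$K,\kappa,\Omega>0,\qquad K_1,\dots,K_{M-1}>0>K_M.$$

This is (4) with $F=-\Omega^2K\sum_mK_mW_m$, so the same method applies. However, even local stability of a pattern needs a hypothesis absent from [4], as Example 3 shows.

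**Theorem 4.** *Under this law, on a connected undirected circulant graph, every solution satisfies $\omega_k\to\Omega$ and $z_k\to0$. Moreover:*

*(a) If the graph is complete, the set of $(M,N)$-patterns is locally asymptotically stable.*

*(b) If $M^2|K_M|>\sum_{m<M}m^2K_m$, the set of rotations of the pattern $\theta_k=2\pi k/M$ is locally asymptotically stable.*

*Proof.* The first assertion is Theorem 1. For the others we check the hypothesis of Corollary 1.

(a) Here $2W_m=N^2-|\sum_kx_k^m|^2$. The last term of $F$ is minimal exactly when the headings lie on a regular $M$-gon. The other terms are then all minimal exactly when the discrete Fourier transform of the occupation numbers vanishes at $m=1,\dots,M-1$, that is, when these numbers are equal. So the global minimizers of $F$ are the patterns.

(b) Up to a constant, $F=\Omega^2K\sum_{\mathcal E}f(\theta_j-\theta_k)$, where $f(s)=\sum_mK_m\cos ms$. The pattern is critical because $f'$ is odd and $k+d$ is a neighbor of $k$ exactly when $k-d$ is. At multiples of $2\pi/M$,

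$$f''\ge M^2|K_M|-\sum_{m<M}m^2K_m>0 .$$

The Hessian is thus a Laplacian with positive weights on a connected graph, and it is positive definite on $\mathbf 1^\perp$. ∎

The gains simulated in [4], namely $K_m=0.1$ and $K_M=-0.5$ with $M=2,3,6$, satisfy the condition in (b).

*Example 3.* Let $N=6$ and $M=2$, and join all pairs of vertices except the three pairs $\{k,k+3\}$. Rotate any pattern so that three of the $x_k$ equal $1$ and three equal $-1$. This is a critical point of $F$, and by parity $x_{k+3}=-x_k$ for some $k$.

Perturb the headings in the direction $\xi_k=x_ky_k$, where $\boldsymbol y=(1,1,-2,1,1,-2)^T$. Over the neighbors of $k$, the $x_j$ sum to $-x_k-x_{k+3}$ and the $y_j$ sum to $-2y_k$. The second derivatives in this direction are therefore

$$W_1''=\sum_{\mathcal E}x_jx_k(\xi_j-\xi_k)^2=\sum_ky_k^2(1-x_kx_{k+3})\ge4,$$

$$W_2''=4\boldsymbol\xi^T\mathcal L\boldsymbol\xi\le 24\|\boldsymbol\xi\|^2=288 .$$

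If $K_1>72|K_2|$, then $F''<0$. There are then initial states arbitrarily near the formation with strictly lower energy, and by (5) their solutions cannot converge to it. For these gains, no $(2,6)$-pattern is asymptotically stable, even up to rotation.

## VII. Conclusions

One energy identity and two averages over a revolution give global convergence to circular motion for all five theorems of [4]. On connected undirected circulant graphs, local asymptotic stability of the synchronized formation and of the maximizing balanced formations follows by identifying the minima of the potential. The examples show that these phase conclusions cannot be made almost global on all such graphs, and that symmetric patterns need a further condition on the graph or the gains. We have not determined which circulant graphs balance from almost every initial state.
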